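# Momentum Limits of the Locally Evolving Set Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. [15] make a standard solver for Personalized PageRank (PPR) local by updating only the nodes whose residual exceeds a threshold. The convergence of their accelerated methods, LocCH and LocHB, has remained open. This paper asks a quantitative question: *how much momentum can a solver carry and still be localized?* For the Heavy-Ball method with step size $\eta$ and momentum $\beta$, we show that the boundary is $1-\beta\asymp\eta^{5/2}$. If $1-\beta\ge32\eta^{5/2}$, the localized method has a runtime bound independent of the graph. If $1-\beta\le c_0\eta^{5/2}$ and the damping factor $\alpha$ is below an absolute constant, it runs forever on some simple graph. Consequently, the fastest Heavy-Ball solver that can be localized has rate $1-\Theta(\alpha^{5/8})$, strictly between gradient descent and full acceleration. LocCH and LocHB both fail: on one fixed graph, with one fixed tolerance, neither halts for any sufficiently small $\alpha$. For every $\alpha\le10^{-4}$ and every small fixed tolerance, they also activate a constant fraction of arbitrarily large graphs.

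## 1 Introduction

Local PPR computation is a basic primitive in graph clustering and graph learning. Let $A$ and $D$ be the adjacency and degree matrices of a graph $\mathcal G$. For a source $s$ and a damping factor $\alpha\in(0,1)$, the PPR vector $\pi$ solves

$$\big(I-(1-\alpha)(I+AD^{-1})/2\big)\pi=\alpha e_s. \tag{1}$$

A local solver must return $\hat\pi$ with $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$ in time independent of the size of $\mathcal G$. The push method of Andersen et al. [1] takes $O(1/(\alpha\epsilon))$ operations.

Zhou et al. [15] proposed a general recipe, the *locally evolving set process*: run a standard iteration, but restrict each update to the nodes with large residual. They proved that Gauss-Seidel and gradient descent become local in this way. For the localized Chebyshev and Heavy-Ball methods, their bounds depend on an assumption about the run itself. They asked whether localized solvers always converge, and whether these two admit a graph-independent accelerated bound. Huang et al. [8] also record the convergence of LocCH as unknown. Accelerated local algorithms have since been obtained by other means [2, 10, 14], but those results do not analyze this recipe.

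The difficulty is that a node loses its momentum when it leaves the active set. In continuous time, such a stop can only remove energy. In discrete time it can add a little, so the threshold can drive the iteration against its own damping. We determine how much damping prevents this.

**Our contributions.** We study the localized Heavy-Ball method for all step sizes $\eta$ and momenta $\beta$.

- We prove an unconditional, graph-independent runtime bound when $1-\beta\ge32\eta^{5/2}$ (Theorem 3.3). The classical Lyapunov argument needs $1-\beta=\Omega(\eta)$, which excludes all acceleration.
- We prove that the exponent $5/2$ is sharp. Below this boundary the process can run forever (Theorem 4.3).
- We deduce that the best rate of a localizable Heavy-Ball solver is $1-\Theta(\alpha^{5/8})$ (Corollary 4.4).
- We show that LocCH and LocHB need not halt and need not stay near the source (Theorems 4.1 and 4.3). For these solvers, both questions in [15, Sec. 5] have negative answers.

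**Paper structure.** Sec. 2 defines the methods. Sec. 3 gives the runtime bound, and Sec. 4 gives the obstructions. Open problems and limitations are in Sec. 5 and 6. The Appendix contains all proofs and further related work.

## 2 Notations and Preliminaries

**Notations.** Graphs are finite, connected, simple and unweighted, with $m$ edges and degrees $d_u$. We write $\operatorname{vol}(\mathcal S)=\sum_{u\in\mathcal S}d_u$. The vector $x_{\mathcal S}$ agrees with $x$ on $\mathcal S$ and is zero elsewhere. We assume $\epsilon\le1/d_s$ and set

$$\sigma=\frac{1-\alpha}{1+\alpha},\qquad \mu=1-\sigma\in[\alpha,2\alpha],\qquad \tilde\alpha=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.$$

### 2.1 Revisiting the localized momentum methods

With $\pi=D^{1/2}x$, Equ. (1) is equivalent to

$$Qx=b,\qquad Q=I-\sigma D^{-1/2}AD^{-1/2},\qquad b=\mu D^{-1/2}e_s. \tag{2}$$

The spectrum of $Q$ lies in $[\mu,1+\sigma]$. Let $r^{(t)}=b-Qx^{(t)}$. Starting from $x^{(0)}=\Delta^{(0)}=0$, the process is

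$$\boxed{\ \mathcal S_t=\{u:|r_u^{(t)}|\ge\mu\epsilon\sqrt{d_u}\},\quad \Delta^{(t+1)}=\big(\eta_tr^{(t)}+\beta_t\Delta^{(t)}\big)_{\mathcal S_t},\quad x^{(t+1)}=x^{(t)}+\Delta^{(t+1)}.\ } \tag{3}$$

Nodes of $\mathcal S_t$ are *active*; this is the activation rule of [15, App. B.4]. The runtime is $\mathcal T=\sum_t\operatorname{vol}(\mathcal S_t)$. The process *halts* when $\mathcal S_t=\emptyset$, and then $\hat\pi=D^{1/2}x^{(t)}$ has the required accuracy [15, App. B]. For $t\ge1$ we consider three choices of coefficients.

- **LocHB$(\eta,\beta)$** has constant $\eta_t=\eta>0$ and $\beta_t=\beta\in[0,1)$.
- **LocHB** is the case $\beta=\tilde\alpha^2$, $\eta=1+\beta$, which is Polyak's tuning [12].
- **LocCH** has $\beta_t=\delta_t\delta_{t+1}$ and $\eta_t=1+\beta_t$, where $\delta_1=\sigma$ and $\delta_{t+1}=(2/\sigma-\delta_t)^{-1}$.

The last recursion maps $[\tilde\alpha,1]$ into itself. Hence both LocHB and LocCH satisfy $\tilde\alpha^2\le\beta_t\le1$.

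The *push start* is $\eta_0=1$, so that $x^{(1)}=r^{(0)}$. It is the initialization of LocCH and our default. For Heavy-Ball, [15] also allows the *cold start* $\eta_0=\eta$.

### 2.2 Problem reformulation

Let $P=D^{-1}A$, $y^t=D^{-1/2}x^{(t)}/(\mu\epsilon)$ and $\rho^t=D^{-1/2}r^{(t)}/(\mu\epsilon)$. Then

$$\rho^t=\frac{e_s}{\epsilon d_s}+\sigma Py^t-y^t. \tag{4}$$

For constant coefficients, define the velocity $v^t=(y^t-y^{t-1})/\eta$ and the matrix $K=\eta(I-\sigma P)$. The process becomes

$$\mathcal S_t=\{u:|\rho_u^t|\ge1\},\qquad v^{t+1}=(\rho^t+\beta v^t)_{\mathcal S_t},\qquad \rho^{t+1}=\rho^t-Kv^{t+1}. \tag{5}$$

A cold start begins (5) *at rest*, meaning $v^0=0$. After a push start, $\rho^1_s=0$, so the momentum of the source is discarded and (5) begins at rest at time 1.

In Sec. 3 and Appendix A we use the inner product $\langle f,g\rangle=\sum_ud_uf_ug_u$ and its norm. For this inner product $K$ is self-adjoint and positive definite, with $\|K\|\le\eta(1+\sigma)\le2\eta$.

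## 3 Momentum That Survives Localization

Write $\tau=1-\beta$. We use the usual energy of the leapfrog scheme,

$$H_t=\langle\rho^t,K^{-1}\rho^t\rangle+\langle\rho^t,v^t\rangle+\tfrac{1+\beta}2\|v^t\|^2.$$

**Lemma 3.1 (Energy balance).** *Every solution of (5) satisfies*

$$H_{t+1}-H_t=-\frac\tau2\|v^{t+1}+v^t\|^2-\sum_{u\notin\mathcal S_t}d_uv_u^t(\rho_u^t+\beta v_u^t).$$

Energy can therefore enter only at a *bad stop*, which is a pair $(u,t)$ with $u\notin\mathcal S_t$ and $\rho_u^tv_u^t<0$. For a horizon $T$, let $B$ be the sum of $d_u$ over the bad stops with $t<T$, and let

$$V=\sum_{t=1}^T\|v^t\|^2,\qquad U=\sum_{t=0}^{T-1}\|v^{t+1}-v^t\|^2.$$

Before each bad stop, the residual must change by more than one in a single step. This limits their number.

**Lemma 3.2 (Bad stops are rare).** *If (5) starts at rest, then $B\le\operatorname{vol}(\mathcal S_0)+8\eta^2\sqrt{UV}$.*

Up to an initial term, $U$ is $O(\eta V)$. The stops thus supply energy $O(\eta^{5/2}V)$, while damping removes $\Omega(\tau V)$.

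**Theorem 3.3 (Runtime bound of LocHB$(\eta,\beta)$).** *Suppose that $1-\beta\ge32\eta^{5/2}$. For every $(\alpha,\epsilon,s,\mathcal G)$ and either start, LocHB$(\eta,\beta)$ halts, and*

$$\mathcal T\le\frac1\epsilon+\frac1{\alpha\epsilon^2d_s}\Big(\frac1\eta+\frac{16}{1-\beta}\Big).$$

## 4 Self-Sustaining Active Sets

### 4.1 A pulse that crosses the graph

Our first construction is a chain of layers, each joined to the next two. Each layer makes two steps, of sizes in the ratio $4:1$, and then makes a bad stop. The energy gained at the stop lets the next layer repeat the motion at the same amplitude.

**Theorem 4.1 (LocCH and LocHB are not local).** *There are absolute constants $\epsilon_0,c,C>0$ with the following property. Fix $\alpha\le10^{-4}$ and $\epsilon\le\epsilon_0$. Consider LocCH, or LocHB with either start. There are graphs with arbitrarily many edges $m$, in which all nodes except the source have degree at most $C$, such that*

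$$\operatorname{vol}\Big(\bigcup_t\mathcal S_t\Big)\ge c\,m.$$

No function of $\alpha$ and $\epsilon$ can therefore bound the runtime, or even the explored volume.

These graphs also refute the bound $\mathcal T=O\big(\overline{\operatorname{vol}}(\mathcal S_T)\ln(C/\epsilon)/(\sqrt\alpha\,\overline\gamma_T)\big)$ proposed for the two methods in [15, Sec. 5]. Here bars denote time averages, and $\gamma_t$ is the share of $\sum_ud_u|\rho_u^t|$ held by $\mathcal S_t$. That bound says that $\sum_t\gamma_t$ is bounded independently of the graph. On our graphs it is $\Omega(\log m)$ for fixed $\alpha$ and $\epsilon$.

### 4.2 A process that never halts

To match Theorem 3.3, we build an oscillator of period $N\asymp\eta^{-1/2}$. It has two modes with frequencies in the ratio close to $1:2$, and one stop per period feeds both. A third node acts as a brake when the amplitude grows.

**Lemma 4.2 (A persistent three-node system).** *There are absolute constants $h_0,\nu_0\in(0,1/2]$ with the following property. Let $N$ be coprime to $30$, let $h=2\pi/N\le h_0$, and let $0\le1-\beta\le\nu_0h^5$. Then there exist a $3\times3$ matrix $K$, a vector $\hat\rho$ with $\hat\rho_1,\hat\rho_2>0=\hat\rho_3$, and $\varpi>0$ such that:*

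1. *$K$ has negative off-diagonal entries, diagonal entries at most $5h^2$, and row sums at least $h^2/2$. Multiplying its rows by suitable positive weights makes it symmetric.*
2. *Run (5) from rest, with a matrix and an initial residual entrywise within $\varpi$ of $K$ and $\hat\rho$. Allow an error of at most $\varpi$ in each velocity update of an active node. Then node 2 is always active, and all such runs are uniformly bounded.*

Because the behavior is stable under perturbation, we can realize it on an unweighted graph and allow time-varying coefficients.

**Theorem 4.3 (Non-termination).** *There are absolute constants $\alpha_0,c_0>0$ such that the following hold for the push start.*

1. *If $\alpha\le\alpha_0$, $\eta\le4$ and $1-\beta\le c_0\eta^{5/2}$, then LocHB$(\eta,\beta)$ never halts on some instance $(\epsilon,s,\mathcal G)$.*
2. *There is a single instance $(\epsilon,s,\mathcal G)$ on which neither LocCH nor LocHB halts, for any $\alpha\le\alpha_0$.*

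After the push, the residual is $\sigma$ times the right-hand side for the uniform seed distribution on the neighbors of $s$. So the Heavy-Ball statements also hold for a cold start from that seed set, with tolerance $\epsilon/\sigma$.

### 4.3 The fastest localizable Heavy-Ball solver

The worst-case asymptotic rate of the standard Heavy-Ball method for Equ. (2) is

$$\varrho_\alpha(\eta,\beta)=\max\big\{|x|:\ x^2-(1+\beta-\eta\lambda)x+\beta=0\text{ for some }\lambda\in[\mu,1+\sigma]\big\}.$$

Gradient descent achieves $1-\Theta(\alpha)$, and Polyak's tuning achieves $1-\Theta(\sqrt\alpha)$. For a given $\alpha$, call $(\eta,\beta)$ *halting* if LocHB$(\eta,\beta)$ halts on every instance. Call it *local* if, for every $\epsilon$, its runtime is bounded over all graphs and sources.

**Corollary 4.4 (Optimal localizable rate).** *As $\alpha\to0$,*

$$\inf_{(\eta,\beta)\text{ halting}}\varrho_\alpha(\eta,\beta)=1-\Theta(\alpha^{5/8}),\qquad \inf_{(\eta,\beta)\text{ local}}\varrho_\alpha(\eta,\beta)=1-\Theta(\alpha^{5/8}).$$

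*The tuning $\eta=\mu^{1/4}/6$, $\beta=(1-\sqrt{\eta\mu})^2$ is local and has rate $1-\mu^{5/8}/\sqrt6$.*

## 5 Generalization and Open Problems

The proof of Theorem 3.3 does not use the signs of the entries of $Q$. It applies to any symmetric positive definite $Q$ with $\|Q\|_2\le2$, any $b$, and any positive thresholds $\vartheta_u$ on $|r_u|$. With weights $\vartheta_u^2$ in place of degrees, a cold start gives

$$\sum_t\sum_{u\in\mathcal S_t}\vartheta_u^2\le\Big(\frac1\eta+\frac{16}{1-\beta}\Big)b^\top Q^{-1}b.$$

By Theorem 4.3, PPR systems already force the worst exponent in this larger class. Two questions remain.

1. For which $\alpha$ is Polyak's tuning local? It is local for $\alpha>1/4$ (Remark A.2) and is not for $\alpha\le10^{-4}$.
2. What is the exact worst-case runtime of the localized method with the tuning of Corollary 4.4?

## 6 Limitations and Conclusion

Our results have three limitations. 1) The exponent $5/8$ describes the standard solvers that can be localized. It is not a local runtime, and the bound of Theorem 3.3 does not compete with [2, 10, 14]. 2) The constants in Theorem 4.3 are very small, and our counterexamples do not reach the range $\alpha\ge0.005$ tested in [15]. 3) The obstructions concern the rule in (3), and other activation rules may avoid them.

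For that rule, localization has a sharp cost. It permits partial acceleration, with rate $1-\Theta(\alpha^{5/8})$, and every Heavy-Ball tuning of faster order loses termination.

---

# Appendix

## A Energy Estimates and Proof of Theorem 3.3

Let $G_t=\langle\rho^t,K^{-1}\rho^t\rangle$.

### A.1 Proof of Lemma 3.1

Since $\rho^t=\rho^{t+1}+Kv^{t+1}$,

$$G_{t+1}+\langle\rho^{t+1},v^{t+1}\rangle=\langle\rho^{t+1},K^{-1}\rho^t\rangle=G_t-\langle\rho^t,v^{t+1}\rangle.$$

Write $\rho,v,v'$ for $\rho_u^t,v_u^t,v_u^{t+1}$. Node $u$ contributes to $H_{t+1}-H_t$ the amount $d_u$ times

$$-\rho(v'+v)+\tfrac{1+\beta}2(v'^2-v^2).$$

If $u$ is active, then $\rho=v'-\beta v$ and this equals $-\frac\tau2(v'+v)^2$. Otherwise $v'=0$, and it equals $-\frac\tau2v^2-v(\rho+\beta v)$. ∎

### A.2 Proof of Lemma 3.2

A bad stop $(u,t_1)$ has $v_u^{t_1}\ne0$, so it ends a maximal interval $[t_0,t_1-1]$ of times at which $u$ is active. The stops with $t_0=0$ contribute at most $\operatorname{vol}(\mathcal S_0)$.

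Suppose $t_0\ge1$, and let $w^t=Kv^t=\rho^{t-1}-\rho^t$. By symmetry assume $\rho_u^{t_0}\ge1$. Since $u$ was inactive at time $t_0-1$, we have $v_u^{t_0}=0$ and $w_u^{t_0}<0$.

If $\rho_u^t\ge0$ throughout $[t_0,t_1]$, then $v_u^{t_1}\ge0$ and the stop is not bad. So there is a first $t\in(t_0,t_1]$ with $\rho_u^t<0$. The node is active at time $t-1$, so $\rho_u^{t-1}\ge1$ and $w_u^t>1$.

Thus $w_u|w_u|$ varies by more than one on $[t_0,t_1]$. Using $\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|)$, we obtain

$$\sum_{t=t_0}^{t_1-1}|w_u^{t+1}-w_u^t|\,\big(|w_u^{t+1}|+|w_u^t|\big)>1.$$

For each $u$ these ranges of summation are disjoint. Multiply by $d_u$ and sum over the stops. By Cauchy-Schwarz and $\|K\|\le2\eta$, the total is at most $(2\eta\sqrt U)(4\eta\sqrt V)$. ∎

### A.3 Proof of Theorem 3.3

The next lemma adapts the classical Heavy-Ball Lyapunov argument [5, 13].

**Lemma A.1.** *If (5) starts at rest, then*

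$$\sum_{t<T}\operatorname{vol}(\mathcal S_t)\le\beta U+\tau V,\qquad \beta U+2\tau V\le G_0+\eta(1+\sigma)V.$$

*Proof.* At an active node, convexity gives

$$1\le\rho^2=\big(\beta(v'-v)+\tau v'\big)^2\le\beta(v'-v)^2+\tau v'^2,$$

which proves the first inequality. At every node, active or not,

$$2\rho v'=2v'(v'-\beta v)=2\tau v'^2+\beta(v'-v)^2+\beta(v'^2-v^2).$$

Substitute this into $G_{t+1}=G_t-2\langle\rho^t,v^{t+1}\rangle+\langle v^{t+1},Kv^{t+1}\rangle$. Sum over $t<T$ and discard $G_T+\beta\|v^T\|^2\ge0$. ∎

*Proof of Theorem 3.3.* The hypothesis gives $\eta\le1/4$. We show that a run from rest satisfies, for every $T$,

$$\sum_{t<T}\operatorname{vol}(\mathcal S_t)\le(1+16\eta/\tau)\,G_0. \tag{6}$$

If $\tau>1/2$, then $\tau\ge2\eta$, and Lemma A.1 bounds the left side by $G_0$.

Now let $\tau\le1/2$. We have $H_0=G_0$. Completing the square and using $\|K\|\le1/2$ gives $H_T\ge0$. At a bad stop, $-v(\rho+\beta v)\le\rho^2/(4\beta)\le1/2$, and at other inactive nodes this quantity is nonpositive. Lemma 3.1 and the parallelogram identity give

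$$\tau(2V-U)\le\tau\sum_{t<T}\|v^{t+1}+v^t\|^2\le2G_0+B. \tag{7}$$

Lemma A.1 gives $U\le2G_0+4\eta V$. Hence

$$\sqrt{UV}\le\frac U{4\sqrt\eta}+\sqrt\eta\,V\le\frac{G_0}{2\sqrt\eta}+2\sqrt\eta\,V.$$

Also $\operatorname{vol}(\mathcal S_0)\le\|\rho^0\|^2\le2\eta G_0$. Insert these bounds and Lemma 3.2 into (7):

$$\tau V\le\tau(2-4\eta)V\le(2+2\tau+2\eta+4\eta^{3/2})G_0+16\eta^{5/2}V\le4G_0+\tfrac\tau2V.$$

So $V\le8G_0/\tau$. Lemma A.1 bounds the left side of (6) by $G_0+2\eta V$, which proves (6).

The run from rest begins with $r=b$ or $r=(I-Q)b$. In both cases $\|r\|_2^2\le\mu^2/d_s$, so

$$G_0=\frac{r^\top Q^{-1}r}{\eta\mu^2\epsilon^2}\le\frac1{\eta\alpha\epsilon^2d_s}.$$

The initial push, if present, costs $d_s\le1/\epsilon$. ∎

**Remark A.2.** If $\eta(1+\sigma)<2\tau$, Lemma A.1 alone bounds $V$, and hence the runtime, by a multiple of $G_0$. For Polyak's tuning this condition reads $(1+\tilde\alpha)^2<2(1-\tilde\alpha^2)$, that is, $\alpha>1/4$.

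## B The Travelling Pulse and Proof of Theorem 4.1

### B.1 Graphs with prescribed classes

Both counterexamples use the following construction. Take classes of even sizes $n_i$ and integers $0\le w_{ij}<n_j$ with $n_iw_{ij}=n_jw_{ji}$. Take integer degrees $d_i>\sum_jw_{ij}$, a set $I$ of classes, and integers $d_s\ge\sum_{i\in I}n_i$ and $L$.

Give each node of class $i$ exactly $w_{ij}$ neighbors in class $j$, using biregular graphs between classes and regular graphs within them. Join $s$ to all nodes of the classes in $I$. Finally, raise the degrees to $d_i$ and $d_s$ by attaching private *anchors*. Each anchor is the center of its own star with $L$ leaves.

While no anchor has been active, $y$ is constant on each class, and (4) reads

$$\rho_i=\frac\sigma{d_i}\Big(\mathbf 1_{i\in I}\,y_s+\sum_jw_{ij}y_j\Big)-y_i. \tag{8}$$

An anchor then has residual at most $\max|y|/L$ in modulus. So anchors and leaves stay inactive as long as $\max|y|<L$.

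### B.2 Proof of Theorem 4.1

Multiply $y$ and $\rho$ by $4/3$, so that the threshold is $4/3$. For $t\ge1$, both methods have $\eta_t=1+\beta_t$ and

$$\frac12\le\frac1{\eta_t}\le\frac1{1+\tilde\alpha^2}=\frac12+\frac{\sqrt\alpha}{1+\alpha}\le0.51.$$

Let $Z$ be a large absolute integer. Use classes $0,1,2,\dots$ of size $2Z^2$, with $I=\{0\}$, $L=Z^3$ and $d_0=Z^2$. The matrix $(w_{ij})$ is symmetric, with

$$w_{j,j+1}=3Z\quad(j\ge1),\qquad w_{j,j+2}=Z\quad(j\ge0),\qquad w_{ij}=0\quad(|i-j|>2).$$

We choose the remaining parameters to enforce the following schedule.

- Class $0$ is active only at time $1$, when it moves to $y_0=5$.
- Class $j\ge1$ is active only at times $j+1$ and $j+2$. It moves to $y_j=4$ and then to $y_j=5$.

We first allow real parameters and verify the schedule by induction on time. For a class $j\ge1$, write $a=1/\eta_{j+1}$, $a'=1/\eta_{j+2}$, $g=\sigma Z/d_j$ and $l=\sigma w_{jj}/d_j$.

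**Classes $j\ge2$.** Set $g=4a/17\in[0.117,0.12]$ and $l=\frac54a'-5g\ge0.025$. Then

$$\sigma\sum_kw_{jk}/d_j=8g+l=3g+\tfrac54a'\le0.9975.$$

Since $\sigma>0.999$, the degree constraint holds with slack. Equ. (8) gives these residuals.

| Time | $\rho_j$ | Range |
|---|---|---|
| $\le j$ | $0$, $4g$ or $5g$ | $[0,\ 0.6]$ |
| $j+1$ | $17g=4a$ | $[2,\ 2.04]$ |
| $j+2$ | $20g+4l-4=5a'-4$ | $[-1.5,\ -1.45]$ |
| $j+3$ | $32g+5l-5$ | $[-1.06,\ -0.97]$ |
| $j+4$ | $39g+5l-5$ | $[-0.24,\ -0.13]$ |
| $\ge j+5$ | $40g+5l-5$ | $[-0.12,\ 0]$ |

The class is active at exactly the two required times. Its first step is $\eta_{j+1}\cdot4a=4$. Its second is $\eta_{j+2}(5a'-4)+4\beta_{j+2}=1$.

**Class 1.** Set $g=0.11$, $\sigma w_{10}/d_1=4a/5$ and $l=\frac54a'-a\ge0.115$. Then $\sigma\sum_kw_{1k}/d_1\le0.98$. The residual is zero before time 2, and equals $4a$ and $5a'-4$ at times 2 and 3. So the steps are again 4 and 1. Afterwards the residual lies between $4a+5l-5+12g\ge-1.07$ and $4a+5l-5+20g\le0$.

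**Class 0 and the source.** Set $\sigma w_{00}/d_0=3/4$. The first move of the source is $Y=4\eta_0/(3\epsilon d_s)$. Choose $d_s$ so that $\sigma Y/Z^2=5/\eta_1$. Then class 0 moves by 5 at time 1. We have $d_s=\Theta(1/(\epsilon Z^2))$, which lies in $[2Z^2,1/\epsilon]$ when $Z$ is large and $\epsilon_0$ is small.

With a push start, $\rho_s^1=0$. With a cold start, $\rho_s^1=-\beta Y/\eta$, and the second step is $\eta\rho_s^1+\beta Y=0$. In both cases the source is at rest at time 2, with $y_s^2=Y$ and $\rho_s^2\in[-Y/2,6]$.

The neighbors of the source do not move again. While it remains active, $\eta_t=1+\beta_t$ gives

$$\rho_s^3=-\beta_2\rho_s^2,\qquad \rho_s^{t+1}=-\beta_t\rho_s^{t-1}\quad(t\ge3).$$

Once inactive, it stays inactive. So $|\rho_s^t|\le|\rho_s^2|$, and $y_s^t=Y+\rho_s^2-\rho_s^t\in[0,Y+12]$. For $t\ge2$ it follows that

$$\rho_0^t=\sigma y_s^t/Z^2-\tfrac54+O(1/Z)\in[-1.25,\ 1.30]+O(1/Z).$$

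Thus class 0 stays inactive. All values of $y$ are $O(Z^2)<L$, so the anchors stay inactive too.

**Rounding.** Round $d_s$, $w_{00}$ and $d_1$ to integers. This changes the move of class 0 by $O(1/Z)$. Let $p_j$ and $X_j$ be the positions of class $j$ after its first and last scheduled steps. For $j\ge2$,

$$p_j=\frac{\eta_{j+1}\sigma}{d_j}(3Zp_{j-1}+ZX_{j-2}),\qquad X_j=\frac{\eta_{j+2}\sigma}{d_j}(3ZX_{j-1}+ZX_{j-2}+w_{jj}p_j).$$

Treat the classes in order, using the actual values of the earlier classes. Solve $p_j=4$ for $d_j$ and round. Then solve $X_j=5$ for $w_{jj}$ and round. For class 1, do the same with $w_{10}$ and $w_{11}$.

If the earlier positions are within $1/100$ of their targets, then $d_j=\Theta(Z)$ and the new errors are at most $C'/Z$, with $C'$ absolute. Errors therefore do not accumulate. All positions, all ratios $w_{jk}/d_j$, and all the residual estimates above change by $O(1/Z)$, uniformly in $j$. For large $Z$, the schedule and the degree constraints persist.

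**Truncation.** Delete the classes beyond $J\ge1/\epsilon$, and replace the lost edges by anchors. The run is unchanged through time $J+1$, so all remaining classes are activated. Since $m=\Theta(J)$, this proves the theorem.

For $t\le J$, the active set holds residual mass at least 1, while the total mass is $O(t+1)$ for fixed $\epsilon$. This gives the claim $\sum_t\gamma_t=\Omega(\log m)$ of Sec. 4.1. ∎

## C The Persistent Oscillator and Proof of Theorem 4.3

### C.1 A periodic orbit on two nodes

Let $N$ be coprime to 30, $h=2\pi/N$ and $1-\beta=\nu h^5$. Constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $h,\nu\to0$, uniformly in time. Define

$$\bar c_1=\frac{\cos(2\pi/5)}{\cos(\pi/5)+\cos(2\pi/5)}=0.276\ldots,\qquad \bar c_2=1-\bar c_1,\qquad \lambda_1=\frac{\bar c_1}{24},\qquad \lambda_2=-\frac{\bar c_2}{12}.$$

For $j=1,2$, let

$$\xi_j=\lambda_jh^2,\qquad \theta_j=jh+\xi_j/N,\qquad k_j=2-2\cos\theta_j,\qquad \omega_j=2\tan(\theta_j/2)=jh(1+O(h^2)).$$

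For positive $c_1,c_2$ with sum 1, to be chosen below, set

$$K_0=k_1I+(k_2-k_1)\begin{pmatrix}c_2&-c_2\\-c_1&c_1\end{pmatrix}.$$

Its eigenvectors are $(1,1)$ and $(1,-c_1/c_2)$, with eigenvalues $k_1$ and $k_2$. Let $\phi_j$ and $\psi_j$ be the coordinates of $\rho$ and $v$ in this basis. The vector $(1,0)$ has coordinates $(c_1,c_2)$. We encode the state by $z\in\mathbb C^2$, with the maximum norm, where

$$z_j=\frac{\phi_j}{\omega_j}+i\Big(\beta\psi_j+\frac{\phi_j}2\Big),\qquad \ell_j(z_j):=\operatorname{Im}z_j+\frac{\omega_j}2\operatorname{Re}z_j=\phi_j+\beta\psi_j.$$

If both nodes are active, then $\psi_j^+=\ell_j(z_j)$ and $\phi_j^+=\phi_j-k_j\psi_j^+$. Since $k_j=\omega_j\sin\theta_j$, this step is the real-linear map $F=(F_1,F_2)$ with

$$F_jz_j=e^{i\theta_j}z_j-i(1-\beta)\ell_j(z_j).$$

In particular,

$$F_j^t=e^{i\theta_jt}+O(\nu h^4)\qquad(0\le t\le N). \tag{9}$$

If only node 2 is active, the new velocity $\ell(z):=\ell_1(z_1)+\ell_2(z_2)$ of node 1 is discarded. The step is then $F\Pi$, where

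$$\Pi z=z-\ell(z)\,(ic_1,ic_2)$$

is a projection onto $\ker\ell$. The *scheduled system* is the linear system that applies $F\Pi$ at multiples of $N$ and $F$ at all other times.

**Lemma C.1.** *For small $h$ and $\nu$, there are $c_j=\bar c_j+O(h)$ and an $N$-periodic solution $z^*(t)$ of the scheduled system with the following properties.*

*(a) $z_j^*(t)=(\bar c_j/\xi_j)(e^{ijht}+o(1))$. The residual of node 1 at multiples of $N$ has modulus at most $1-4h$. All other residuals have modulus at least $1+4h$.*

*(b) At $t_0=(N+1)/2$, both residuals are negative and both velocities are $O(\nu)$.*

*(c) There are real-linear functionals $\mathsf a_t$, conserved along the scheduled system, with $\mathsf a_t(z^*(t))=1$ and*

$$\mathsf a_t(z)=C_0h^2\Big(\sum_j\lambda_j^{-1}\operatorname{Re}(e^{-ijht}z_j)+o(1)\|z\|\Big),$$

*where $C_0>0$ is absolute. Solutions with $\mathsf a_t(z^t)=0$ satisfy $\|z^{t+n}\|\le O(1)\vartheta^n\|z^t\|$, where $\vartheta<1$ depends only on $N$.*

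*Proof.* **The orbit.** By (9), $F_j^N-1$ is invertible, and

$$g_j:=(F_j^N-1)^{-1}i=\frac{e^{-i\xi_j/2}}{2\sin(\xi_j/2)}+O(\nu).$$

Hence $\ell_1(g_1)=12/(\bar c_1h)+O(1)$ and $\ell_2(g_2)=-12/(\bar c_2h)+O(1)$. Choose $c_1,c_2$ so that $\sum_jc_j\ell_j(g_j)=0$. This gives $c_j=\bar c_j+O(h)$.

Set $z_j(t)=c_jF_j^tg_j$ for $1\le t\le N$. Then $z_j(N)=c_j(g_j+i)$, so $\ell(z(N))=1$ and $\Pi z(N)=(c_1g_1,c_2g_2)$. The solution is therefore periodic, and

$$z_j(t)=\frac{c_j\,e^{i(\theta_jt-\xi_j/2)}}{2\sin(\xi_j/2)}+O(\nu). \tag{10}$$

**Residuals.** Let $R_j=c_j\omega_j/(2\sin(\xi_j/2))$, so that $\phi_j(t)=R_j\cos(\theta_jt-\xi_j/2)+o(h)$. We have

$$R_1=\frac{24+o(1)}h,\qquad -\frac{c_1R_2}{c_2R_1}=\frac{\bar c_1}{\bar c_2}+O(h^2).$$

Let $\rho_*=\rho_1(N)=R_1+R_2+o(h)$. The equation defining $c_j$ gives $\rho_*=-2\sum_jc_j\operatorname{Im}g_j=1+o(1)$.

Write $x=ht$, reduced to $[-\pi,\pi]$. Replacing the phase $\theta_jt-\xi_j/2$ by $jht$ changes it by at most $|\xi_j|/2$. The resulting error is at most $\sum_j|R_j\xi_j|/2=(\bar c_1+2\bar c_2+o(1))h/2<0.9h$. Thus

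$$\big|\rho_1(t)-R_1(1-\cos x)(1+2\cos x)-\rho_*\cos2x\big|\le h,$$

$$\rho_2(t)=R_1\Big(\cos x+\frac{\bar c_1}{\bar c_2}\cos2x\Big)+o(1)=\frac{2\bar c_1R_1}{\bar c_2}\Big(\cos x-\cos\frac{2\pi}5\Big)\Big(\cos x+\frac{1+\sqrt5}2\Big)+o(1).$$

We check three cases.

- If $0<|x|\le\pi/2$, use $1-\cos2x\le4(1-\cos x)$ and $|x|\ge h$. This gives $\rho_1(t)-\rho_*\ge(R_1-4\rho_*)(1-\cos x)-h\ge10h$.
- If $|x|\ge\pi/2$, then $|x|$ is at least $h/3$ away from $2\pi/3$, because $3\nmid N$. So $|1+2\cos x|\ge h/2$ and $|\rho_1(t)|\ge2$.
- For every $t$, $|x|$ is at least $h/5$ away from $2\pi/5$, because $5\nmid N$. So $|\cos x-\cos\frac{2\pi}5|\ge0.19h$. Also $\frac{2\bar c_1}{\bar c_2}(\cos x+\frac{1+\sqrt5}2)\ge0.47$, and hence $|\rho_2(t)|\ge2$.

The rescaled solution $z^*=z/(\rho_*+5h)$ satisfies (a).

At $t_0$ we have $\cos x=-1+o(1)$, so both residuals are negative. The phase in (10) is then $\pi j+\theta_j/2$. Therefore $\beta\psi_j=\operatorname{Im}z_j-\tan(\theta_j/2)\operatorname{Re}z_j=O(\nu)$, which proves (b).

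**Stability.** Consider $M=\Pi F^N$ on $\ker\ell$. Write $z_j=p_j+iu_j$ and $w=c_2u_1-c_1u_2$. The quantities $(p_1,p_2,w)$ are unchanged by $\Pi$. They are uniformly well-conditioned coordinates on $\ker\ell$, because there

$$u_1=w-\tfrac{c_1}2(\omega_1p_1+\omega_2p_2),\qquad u_2=-w-\tfrac{c_2}2(\omega_1p_1+\omega_2p_2).$$

By (9), up to errors $O(h^4)\|z\|$, the map $M$ is

$$p_j\mapsto p_j-\xi_ju_j,\qquad w\mapsto w+c_2\xi_1p_1-c_1\xi_2p_2.$$

Consequently

$$\frac{M-I}{h^2}=\begin{pmatrix}0&0&-\lambda_1\\0&0&\lambda_2\\\bar c_2\lambda_1&-\bar c_1\lambda_2&0\end{pmatrix}+O(h),$$

$$\operatorname{tr}(M-I)=\frac12\sum_jc_j\xi_j\omega_j+O(h^4)=\frac{\bar c_1^2-4\bar c_2^2}{48}h^3+O(h^4).$$

The limiting matrix has the distinct eigenvalues $0$ and $\pm i(\bar c_2\lambda_1^2+\bar c_1\lambda_2^2)^{1/2}$. So the spectral projections of $M$ converge to those of the limiting matrix, and in particular they are bounded.

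One eigenvalue of $M$ is exactly 1, by the periodic orbit. The other two are $1+\zeta$ and $1+\bar\zeta$ with $\zeta=O(h^2)$. They satisfy

$$|1+\zeta|^2=1+\operatorname{tr}(M-I)+|\zeta|^2\le1-h^3/50.$$

The left eigenvector $\mathsf a$ for the eigenvalue 1 converges in direction to $(\lambda_1^{-1},\lambda_2^{-1},0)$. Normalize it to take the value 1 on the orbit. Define $\mathsf a_t=\mathsf a\circ\Pi F^{N-t}$ for $1\le t\le N$, and extend periodically. Together with (9), this proves (c), with $C_0^{-1}=\sum_j\bar c_j\lambda_j^{-2}$. ∎

### C.2 Amplitude control and proof of Lemma 4.2

Let $C_N$ denote constants depending only on $N$. Choose $1\gg\kappa\gg\varsigma\gg\varpi>0$, each sufficiently small in terms of $N$ and the preceding ones. Apply Lemma C.1 with momentum $\beta-\varsigma$. All coordinates below refer to that scheduled system.

Choose $\kappa'>0$ so that $f^*(t)=-\kappa'\phi_1^*(t)/k_1$ satisfies $\max f^*-\min f^*=2$. By (a), $f^*(t)=-\cos ht+o(1)$ and $\kappa'=O(h^3)$. Set

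$$K=\begin{pmatrix}K_0&-\kappa\mathbf 1\\-\kappa'(c_1,c_2)&h^2\end{pmatrix}.$$

This matrix satisfies part 1, with row weights $(c_1,c_2,\kappa/\kappa')$.

Take $\hat\rho=(-\rho^*(t_0),0)$. The dynamics is odd, so we may instead study a run that starts near $-\hat\rho$. We label its starting time $t_0$. Let $z^t$ be the state of the first two nodes, and call $a^t=\mathsf a_t(z^t)$ its amplitude. We prove by induction that

$$|a^t-1|\le2h,\qquad \|z^t-a^tz^*(t)\|\le\tfrac12. \tag{11}$$

Initially, (b) and (c) bound these two quantities by $O(\nu h^2)$ and $O(\nu)$. Assume that (11) holds up to the current time. The residuals of nodes 1 and 2 are then within $1.6h$ of $a^t\rho^*(t)$. By (a), these nodes follow the schedule.

**Step 1: the motion of node 3.** Let $K'$ be the perturbed matrix, and let the index $c$ denote the first two nodes. Define

$$f^t=K'_{3c}(K'_{cc})^{-1}\rho_c^t,\qquad q^t=f^t-\rho_3^t,\qquad k=K'_{33}-K'_{3c}(K'_{cc})^{-1}K'_{c3}=h^2(1+o(1)).$$

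Then (5) and (11) give

$$q^{t+1}=q^t+kv_3^{t+1},\qquad f^t=a^tf^*(t)+O(h^2),\qquad q^{t_0}=1+o(1).$$

Call a maximal interval of activity of node 3 a *burst*. We claim that $q\in[-\frac14,\frac54]$ and that $\rho_3$ has constant sign within each burst.

Suppose this holds so far. Then $|\rho_3|\le3$. Within a burst, the steps have the sign of $\rho_3$, have modulus at least $1/2$, and grow by at most 4 each time. If the latest step is $v$ with $|v|\ge4$, the earlier steps sum in modulus to at least $(|v|-4)^2/8$. So, if those earlier steps moved $q$ by a distance $e$, then

$$k|v|\le4k+\sqrt{8ke}\le e/2+8k. \tag{12}$$

Since $e\le3/2$, the first inequality gives $k|v|=O(h)$. Thus $\rho_3$ changes by $o(1)$ per step and cannot jump over $(-1,1)$. An upward step ends with $q\le f-1+O(h)\le o(1)$. A downward step ends with $q\ge f+1-O(h)\ge-o(1)$. This proves the claim.

Call a step *exceptional* if it starts with $q>1/4$. Such a step is downward, and $q$ never returns above $1/4$ after leaving that range. So there are at most $C_N$ exceptional steps in the whole run. Every other upward step has $f\ge3/4$, and every other downward step has $f\le-3/4$. Hence all non-exceptional steps satisfy

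$$v_3^{t+1}\cos ht\le-\tfrac12|v_3^{t+1}|\le-\tfrac14. \tag{13}$$

**Step 2: large and small amplitudes.** Suppose $a^t\ge1+h$ for $N$ consecutive times. Then $f$ varies by more than 2, so node 3 is active at one of these times.

Suppose instead that $a^t\le1-h$ throughout a time interval. Then $f$ stays in a fixed interval $[f_-,f_+]$ of length $2-h$. Define

$$E=\max\{f_+-1-q,\ q-f_--1\}.$$

A burst can start only if $E\ge0$. In an upward burst, the steps before the last leave $q\le f_+-1$, so they move it by at most $E$. By (12), the burst ends with $q\le f_+-1+E/2+8k$. The new value of $E$ is at most

$$\max\{E-k/2,\ E/2+8k-h\}\le E-k/2.$$

Downward bursts are symmetric. The time interval therefore meets at most $C_N$ bursts. Each moves $q$ by at most $3/2$, so $\sum|v_3|\le C_N$ over the interval, however long it is.

**Step 3: closing the induction.** The first two nodes follow the scheduled system with three perturbations.

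1. The surplus momentum adds $i\varsigma\psi_j^t$ to $z_j^t$ before each step, where $\psi_j^t=(\bar c_j/\xi_j)(\sin jht+o(1))$. By (c), over any $N$ consecutive steps this changes the amplitude by
$$\varsigma C_0\sum_t\Big(\sum_j\bar c_j\lambda_j^{-2}\sin^2jht+o(1)\Big)=\big(\tfrac12+o(1)\big)\varsigma N>0.$$
2. A step of node 3 adds $\kappa v_3/\omega_1$ to $z_1$. By (c) and (13), each non-exceptional step lowers the amplitude by at least $\kappa/C_N$.
3. All other errors have size at most $C_N\varpi$ per step.

Each perturbation is at most $C_N\kappa$ per step. The decay estimate in (c) therefore bounds the second quantity in (11) by $O(\nu)+C_N\kappa\le1/2$ at the next time.

Consider a time interval on which $a^t\ge1+h$. By Step 2, every block of $N$ steps without an exceptional step lowers the amplitude, since $\kappa\gg\varsigma$. The total increase over the interval is thus at most $C_N\kappa$.

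On an interval with $a^t\le1-h$, perturbations 1 and 3 together raise the amplitude in every block, since $\varsigma\gg\varpi$. By Step 2, node 3 removes at most $C_N\kappa$ in total. The total decrease is thus at most $C_N\kappa$.

As $C_N\kappa<h$, the amplitude can cross neither $[1+h,1+2h]$ upward nor $[1-2h,1-h]$ downward. So (11) holds forever. Node 2 is always active, and (11) and Step 1 bound the state. ∎

### C.3 Proof of Theorem 4.3

**Part 1.** Choose $N$ coprime to 30 with $h\in[h_0\sqrt\eta/4,\ h_0\sqrt\eta/2]$. This is possible because such integers have gaps at most 6. Set $c_0=\nu_0(h_0/4)^5$, so that Lemma 4.2 applies.

Consider $\hat P=(I-K/\eta)/\sigma$. Its entries are positive, since $5h^2<\eta$. Its row sums are below 1 when $\alpha\le h_0^2/100$, since $h^2/(2\eta)\ge h_0^2/32>\mu$. There are positive weights $\chi_i$ with $\chi_i\hat P_{ij}=\chi_j\hat P_{ji}$.

Approximate these weights and the symmetric products $\chi_i\hat P_{ij}$ by rationals. We may thus assume that $\chi$ and $\hat P$ are rational, with $\eta(I-\sigma\hat P)$ within $\varpi/2$ of $K$. Choose positive rationals $a_1,a_2$ with $\sigma a_i$ within $\varpi/2$ of $\hat\rho_i$.

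Apply Sec. B.1 with three classes and

$$I=\{1,2\},\qquad d_1=Z/a_1,\qquad d_2=Z/a_2,\qquad d_3=Z,\qquad w_{ij}=d_i\hat P_{ij}.$$

Here the integer $Z$ clears all denominators. Take the sizes $n_i$ to be large even integers proportional to $\chi_i/d_i$, and set $\epsilon=1/(Zd_s)$.

The push gives $y_s=Z$, $\rho_s=0$ and class residuals $(\sigma a_1,\sigma a_2,0)$. While the source and the anchors are inactive, the classes follow (5) with the matrix $\eta(I-\sigma\hat P)$. By Lemma 4.2, class 2 is always active and the class residuals are bounded.

The class displacements $(I-\sigma\hat P)^{-1}(\rho^1-\rho^t)$ are then bounded by some $Y$ that does not depend on $d_s$ or $L$. Choose $d_s>(n_1+n_2)\max\{Y,1\}$ and $L>\max\{Y,Z\}$. Then $|\rho_s|\le(n_1+n_2)Y/d_s<1$, and the anchors are inactive as well. By induction the process never halts.

**Part 2.** Build the graph and $\epsilon$ as above for the limiting values $\beta=1$, $\eta=2$, $\sigma=1$. Take $Y$ valid for all runs allowed by Lemma 4.2.

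Run LocCH or LocHB on this instance, and write $v^t=(y^t-y^{t-1})/2$. The matrix $2(I-\sigma\hat P)$ and the initial residual differ from their limiting values by $O(\alpha)$. An active node updates by

$$v^{t+1}=\rho^t+v^t-(1-\beta_t)(\rho^t/2+v^t),\qquad 0\le1-\beta_t\le4\sqrt\alpha.$$

While the state obeys the uniform bound of Lemma 4.2, the last term is at most $\varpi$ in modulus for all sufficiently small $\alpha$. By induction on time, the lemma applies to the whole run. Decreasing $\alpha_0$ completes the proof. ∎

### C.4 Proof of Corollary 4.4

The stated tuning has $1-\beta\ge\sqrt{\eta\mu}=36\eta^{5/2}$, so it is local by Theorem 3.3. For every $\lambda\in[\mu,1+\sigma]$ we have $(1-\sqrt\beta)^2\le\eta\lambda\le(1+\sqrt\beta)^2$. Both roots therefore have modulus $\sqrt\beta=1-\mu^{5/8}/\sqrt6$.

Conversely, let $\alpha\le\alpha_0$, and let $(\eta,\beta)$ be halting with $g=1-\varrho_\alpha(\eta,\beta)>0$. The roots at $\lambda=1$ have sum $1+\beta-\eta>-2$, so $\eta<4$. Theorem 4.3 gives $\tau>c_0\eta^{5/2}$. The roots $x_1,x_2$ at $\lambda=\mu$ satisfy

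$$(1-x_1)(1-x_2)=\eta\mu,\qquad (1-x_1)+(1-x_2)=\tau+\eta\mu.$$

Both factors have modulus at least $g$, and one has modulus at least $\tau/2$. Thus $g^2\le\eta\mu$ and $g\le2\eta\mu/\tau$. It follows that

$$g^4\le(\eta\mu)^{3/2}\cdot\frac{2\eta\mu}\tau<\frac2{c_0}\mu^{5/2},$$

so $g=O(\alpha^{5/8})$. Every local tuning is halting, so both statements follow. ∎

## D Related work

**Local algorithms.** Fountoulakis and Yang [4] asked for a local method with runtime $\tilde O(1/(\sqrt\alpha\epsilon))$. After the accelerated methods of [8, 11], this bound was attained by Cui et al. [2] and Zhou [14]. Li et al. [10] obtain $\epsilon^{-1-o(1)}$ expected work in a model with idealized linear solves. These algorithms use nested or constrained subproblems in place of the process (3).

The closest negative result is due to Fountoulakis and Martínez-Rubio [3], who show that FISTA can need $\Omega(m)$ work on a star. As noted in [14], their sparsity parameter is $\Theta(1/m)$ for fixed $\alpha$. In Theorem 4.1 both parameters stay fixed as the graph grows.

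**Momentum methods.** The condition in Remark A.2 is the classical one for the unlocalized Heavy-Ball method [5, 13]. Golub and Overton [6] analyze Chebyshev iteration with small relative errors. The conditional bounds of [15] extend their technique, and our results do not contradict those bounds.

The use of cycles to disprove Heavy-Ball convergence appears in Lessard et al. [9]. Goujaud et al. [7] exclude all cycling tunings and optimize the quadratic rate over the rest, and Corollary 4.4 follows that plan. Their cycles come from non-quadratic objectives and leave no acceleration. Ours occur on a quadratic objective, come from the threshold alone, and leave the intermediate exponent $5/8$.
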